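# A Volume Proof of the Instance Dependent Constraint Violation Bound for Constrained Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained online convex optimization (COCO) is considered, in which a learner acts before seeing the current convex cost and convex constraint. Vaze and Sinha showed that gradient descent, projected onto the constraints seen so far, has $O(\sqrt T)$ static regret and $O(\sqrt d\,(1/c^\star)^dD)$ cumulative constraint violation (CCV). Here $d$ is the dimension, $D$ is the diameter, and $c^\star$ measures the shape of the constraint sets. A short proof of this theorem is given, with the same constant. Each violation is charged to its own region of space, and the volume of that region is at least the volume of a cylinder. Mean width and integration over the sphere are not needed. The same regions lower the exponent of $1/c^\star$ to $d-1$ for fixed $d$, and recover the known $O(T^{1/3})$ CCV bound for $d=2$.

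## 1 Introduction

In COCO, an online algorithm picks an action $x_t$ from a convex set $\mathcal X\subset\mathbb R^d$ on each round $t=1,\dots,T$. It then learns a convex cost $f_t$ and a convex constraint $g_t(x)\le0$. The actions that satisfy the first $t$ constraints form the nested convex sets

$$S_0=\mathcal X,\qquad S_t=\{x\in S_{t-1}: g_t(x)\le 0\}.$$

The algorithm aims to keep two quantities small:

$$\mathrm{Regret}_{[1:T]}=\max_{x^\star\in S_T}\sum_{t=1}^T\big(f_t(x_t)-f_t(x^\star)\big),\qquad \mathrm{CCV}_{[1:T]}=\sum_{t=1}^T\max(g_t(x_t),0).$$

### 1.1 Prior Work

**(A) Instance dependent bounds.** Vaze and Sinha [1] analyzed online gradient descent (OGD) with projection onto $S_t$. Their main result [1, Theorem 12] gives $O(\sqrt T)$ regret and a CCV bound that has no explicit dependence on $T$.

**(B) Universal bounds.** Sinha and Vaze [2] obtained $O(\sqrt T)$ regret with $O(\sqrt T\log T)$ CCV on every instance. For OGD with projection, Balasundaram, Mahendran and Vaze proved a CCV of $O(T^{1/3})$ when $d=2$ [3], and a lower bound of $\Omega(T^{(d-1)/(2d)})$ [4]. Sarkar and Sinha [5] used self-contracted curves to get $O(\sqrt T)$ CCV in fixed dimension. Sarkar and Chakrabartty [6] made the dependence on $d$ polynomial with a different algorithm. These upper bounds all grow with $T$, so they do not imply the result of [1].

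### 1.2 Potentials for Nested Convex Bodies

Charging movement to a loss of mean width goes back to Manselli and Pucci [7], and is the method of [1]. We charge it to a loss of volume of the $R$-neighborhood of $S_t$. Liu, Paes Leme and Schneider [8] used this potential for contextual search, and the combination of area and perimeter in [3] is a planar relative of it. By Steiner's formula, the rescaled loss of volume tends to the loss of mean width as $R\to\infty$. This explains why our constant matches that of [1], but the proof does not use the formula.

### 1.3 Limitations of Prior Work

The only proof of the instance dependent bound that we know of is the original one. It compares the mean widths of two auxiliary convex hulls and passes through two families of supporting hyperplanes. It then evaluates a vector-valued integral over a spherical cap by a change of variables.

### 1.4 Our Contributions

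- We prove the main theorem of [1], with its constant, using only disjointness and the rule that a cylinder has volume base times height. The whole geometric argument is in Section 10. The algorithm, the parameter $c^\star$ and the use of outward normals at a midpoint come from [1]. The new step is the comparison with a cylinder.
- Replacing a disc by a ball in the proof gives a CCV of $O(\sqrt d\,(1+1/c^\star)^{d-1}D)$, which is stronger for small $c^\star$ (Remark 2).
- We deduce the guarantee of [1] for the algorithm Switch, and give a short proof of the $O(T^{1/3})$ bound of [3].

The separate results of [1] on special classes of instances are not revisited.

## 2 COCO Problem

The assumptions are those of [1].

**Assumption 1 (Convexity).** $\mathcal X$ is closed and convex with Euclidean diameter $D<\infty$, and every $f_t$ and $g_t$ is convex.

**Assumption 2 (Lipschitzness).** Every $f_t$ and $g_t$ is $G$-Lipschitz on $\mathcal X$. As usual, $\nabla f_t(x_t)$ denotes a subgradient of norm at most $G$.

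**Assumption 3 (Feasibility).** $S_T\neq\varnothing$.

We write $\omega_k$ for the volume of the unit ball of $\mathbb R^k$, with $\omega_0=1$. The Euclidean projection $b=\mathcal P_S(x)$ onto a closed convex set $S$ satisfies

$$(x-b)^\top(z-b)\le0,\quad\text{and hence}\quad \|b-z\|\le\|x-z\|,\qquad\text{for all }z\in S. \tag{1}$$

## 3 Algorithm from [2]

The following published result is used only for Switch, where [1] also relies on it. The main theorem does not depend on it.

**Theorem 4 ([2]).** *Under Assumptions 1–3, for a known horizon $T\ge2$, Algorithm 1 of [2] has regret $O(GD\sqrt T)$ and CCV $O(GD\sqrt T\log T)$, with absolute implied constants.*

The same bounds hold for a run of fewer than $T$ rounds, since it can be padded with zero functions.

## 4 Algorithm for solving COCO

**OGD+Projection** [1, Algorithm 2]. Start at any $x_1\in\mathcal X$ and let $\eta_t=D/(G\sqrt t)$. On round $t$, play $x_t$, observe $f_t$ and $g_t$, and set

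$$y_t=\mathcal P_{S_{t-1}}\big(x_t-\eta_t\nabla f_t(x_t)\big),\qquad x_{t+1}=\mathcal P_{S_t}(y_t).$$

**Lemma 5.** *OGD+Projection has $\mathrm{Regret}_{[1:T]}\le\frac32GD\sqrt T$.*

This is the standard OGD bound [9], and its proof is in Section 9.

For the CCV, let $b_t=\mathcal P_{S_t}(x_t)$ and $r_t=\|x_t-b_t\|$. Since $g_t(b_t)\le0$, we have $g_t(x_t)\le Gr_t$. Therefore

$$\mathrm{CCV}_{[1:T]}\le GM_T,\qquad\text{where } M_T=\sum_{t=1}^Tr_t \tag{2}$$

is the total movement cost. To bound $M_T$, we need only one property of the algorithm, namely $x_t\in S_{t-1}$.

## 5 Bounding the Total Movement Cost $M_T$

**Definition 6.** For a round with $r_t>0$, let $m_t=(x_t+b_t)/2$. Let $c_t^\star$ be the largest $c$ for which some unit vector $w$ satisfies

$$-w^\top(z-m_t)\ge c\,\|z-m_t\|\qquad\text{for all }z\in S_t. \tag{3}$$

Let $c^\star$ be the minimum of $c_t^\star$ over these rounds, or $1$ if there are none.

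The largest $c$ exists by compactness. It lies in $(0,1]$, because by (1) the vector $w=(x_t-b_t)/r_t$ allows $c=r_t/(2D)$.

**Remark 1.** Condition (3) says that a circular cone with apex $m_t$ and half-angle $\cos^{-1}c$ contains $S_t$, and so also the convex hull of $m_t$ and $S_t$. These are the cones of [1, Definition 10], and we take the narrowest one. Any other choice gives a smaller $c^\star$ and a weaker statement below.

**Lemma 7.** *If $x_t\in S_{t-1}$ for all $t$, then*

$$M_T\le\frac{2d\,\omega_d}{\omega_{d-1}}\Big(\frac1{c^\star}\Big)^dD\le\sqrt{8\pi d}\,\Big(\frac1{c^\star}\Big)^dD.$$

The proof is in Section 10. The unit sphere of $\mathbb R^d$ has area $V_d=d\omega_d$. Thus for $d\ge2$ the first constant equals $2V_d(d-1)/V_{d-1}$, the constant of [1, Lemma 11].

Lemma 5, Lemma 7 and (2) together give the **main result**.

**Theorem 8** ([1, Theorem 12])**.** *Under Assumptions 1–3, OGD+Projection has*

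$$\mathrm{Regret}_{[1:T]}\le\tfrac32GD\sqrt T\qquad\text{and}\qquad \mathrm{CCV}_{[1:T]}\le\mathcal V:=\sqrt{8\pi d}\,\Big(\frac1{c^\star}\Big)^dGD.$$

## 6 Algorithm Switch

To guard against a small $c^\star$, the algorithm Switch of [1] runs OGD+Projection while the CCV so far is at most $\sqrt T\log T$. Once this threshold is exceeded, it runs a fresh copy of the algorithm of Theorem 4 for all remaining rounds. Here $c^\star$ refers to the rounds before the switch.

**Theorem 9** ([1, Theorem 13])**.** *For $T\ge2$, Switch has regret $O(\sqrt T)$ and CCV $O(\min\{\mathcal V,\sqrt T\log T\})$. The implied constants depend only on $GD$.*

The proof is in Section 11.

## 7 Special case of $d=2$

The regions used for Lemma 7 also give the main theorem of [3], with a slightly larger constant.

**Theorem 10.** *For $d=2$, OGD+Projection has $\mathrm{CCV}_{[1:T]}\le(3\pi)^{2/3}GD\,T^{1/3}$.*

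The proof is in Section 12.

## 8 Conclusions

The instance dependent CCV bound is a packing bound. Its factor $(c^\star)^d$ comes from a cylinder, whose base contributes $(c^\star)^{d-1}$ and whose height contributes $c^\star$. The argument applies to every algorithm that plays inside the most recent feasible set.

## 9 Proof of Lemma 5

Fix $x^\star\in S_T$ and let $a_t=\|x_t-x^\star\|^2\le D^2$. Applying (1) to both projections gives

$$a_{t+1}\le a_t-2\eta_t\nabla f_t(x_t)^\top(x_t-x^\star)+\eta_t^2G^2.$$

Since each $f_t$ is convex and $1/\eta_t$ increases with $t$,

$$\sum_{t=1}^T\big(f_t(x_t)-f_t(x^\star)\big)\le\sum_{t=1}^T\frac{a_t-a_{t+1}}{2\eta_t}+\frac{G^2}2\sum_{t=1}^T\eta_t\le\frac{D^2}{2\eta_T}+GD\sqrt T=\tfrac32GD\sqrt T.\qquad\square$$

## 10 Proof of Lemma 7

**Step 1: Disjoint shells.** Fix $R>0$ and assign to round $t$ the shell

$$A_t=\{y\in\mathbb R^d:\ \mathrm{dist}(y,S_{t-1})\le R<\mathrm{dist}(y,S_t)\}.$$

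The shells are disjoint, because $\mathrm{dist}(y,S_t)$ is nondecreasing in $t$. For a fixed $x^\star\in S_T$, they all lie in the annulus $R<\|y-x^\star\|\le R+D$. Hence

$$\sum_{t=1}^T\mathrm{vol}(A_t)\le\omega_d\big((R+D)^d-R^d\big). \tag{4}$$

**Step 2: Each shell is at least as large as a cylinder.** Fix $t$ with $r_t>0$, let $c=c^\star$, and take $w$ as in (3). Place the origin at $m_t$, so that $b_t=-x_t$ and $\|x_t\|=r_t/2$.

Call a vector $u$ *outward* if $u^\top z\le0$ for all $z\in S_t$. Nonnegative combinations of outward vectors are outward. Expanding $\|u-z\|^2$ shows that an outward $u$ has $\mathrm{dist}(u,S_t)\ge\|u\|$.

The vector $x_t$ is outward, since (1) reads $2x_t^\top(z+x_t)\le0$. So is every point of the $(d-1)$-dimensional disc

$$\Delta=\big\{R\sqrt{1-c^2}\,w+v:\ v\perp w,\ \|v\|\le cR\big\}.$$

Indeed, by (3) each $z\in S_t$ has $w^\top z\le-c\|z\|$, so its component orthogonal to $w$ has norm at most $\sqrt{1-c^2}\,\|z\|$. Thus for $p\in\Delta$,

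$$p^\top z\le-R\sqrt{1-c^2}\cdot c\|z\|+cR\cdot\sqrt{1-c^2}\,\|z\|=0.$$

Each $p\in\Delta$ has $\|p\|\le R$. Slide it in the direction $x_t$ to the last point $u$ with $\|u\|\le R$. For $0<s\le1$, the point $u+sx_t$ belongs to $A_t$, for two reasons.

- It is outward and has norm greater than $R$, so its distance from $S_t$ exceeds $R$.
- It is within distance $R$ of $sx_t$, which lies on the segment $[b_t,x_t]\subseteq S_{t-1}$.

So every line through $\Delta$ parallel to $x_t$ meets $A_t$ in length at least $\|x_t\|$. By Cavalieri's principle, $A_t$ has at least the volume of the oblique cylinder $\Delta+[0,x_t]$. This cylinder has base $\omega_{d-1}(cR)^{d-1}$. Its height is $w^\top x_t=-w^\top b_t\ge c\,r_t/2$, by (3) with $z=b_t$. Therefore

$$\mathrm{vol}(A_t)\ge\tfrac12\,\omega_{d-1}\,c^d\,R^{d-1}\,r_t. \tag{5}$$

**Step 3: Summing.** By (4) and (5),

$$\tfrac12\,\omega_{d-1}\,(c^\star)^d\,M_T\le\omega_d\,\frac{(R+D)^d-R^d}{R^{d-1}}.$$

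The right side tends to $d\omega_dD$ as $R\to\infty$, which proves the first inequality of the lemma. The second follows from the standard estimate

$$\frac{\omega_d}{\omega_{d-1}}=\int_{-\pi/2}^{\pi/2}\cos^d\theta\,\mathrm d\theta\le\int_{\mathbb R}e^{-d\theta^2/2}\,\mathrm d\theta=\sqrt{2\pi/d}.\qquad\square$$

**Remark 2.** The sliding argument works for any set of outward vectors of norm at most $R$. The ball $\{R(w+v)/(1+c):\|v\|\le c\}$ is such a set, since $(w+v)^\top z\le-c\|z\|+c\|z\|=0$ for $z\in S_t$. The lines through this ball parallel to $x_t$ fill a tube of radius $cR/(1+c)$. Hence

$$\mathrm{vol}(A_t)\ge\tfrac12\,\omega_{d-1}\Big(\frac{cR}{1+c}\Big)^{d-1}r_t,$$

and Step 3 gives $M_T\le\sqrt{8\pi d}\,(1+1/c^\star)^{d-1}D$.

## 11 Proof of Theorem 9

Every $x^\star\in S_T$ is feasible both before and after the switch. The regret is therefore at most the sum of the bounds in Lemma 5 and Theorem 4.

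Let $L=\sqrt T\log T$, and let $\tau$ be the last round played by OGD+Projection. Theorem 8 gives $\mathrm{CCV}_{[1:\tau]}\le\mathcal V$. If $\mathrm{CCV}_{[1:\tau]}\le L$, then $\tau=T$ and the CCV is at most $\min\{\mathcal V,L\}$.

Otherwise $L<\mathcal V$, so the minimum is $L$. The rounds before $\tau$ contribute at most $L$, and round $\tau$ contributes at most $Gr_\tau\le GD$. The later rounds contribute $O(GDL)$ by Theorem 4. The total is $O((1+GD)L)$. $\square$

## 12 Proof of Theorem 10

Take the shells $A_t$ with $R=D$. For a round with $r_t>0$, let $n=(x_t-b_t)/r_t$. By (1), $n^\top(x_t-z)\ge r_t$ for all $z\in S_t$. Since $x_t\in S_{t-1}$, it follows that $A_t$ contains the cap

$$\{y:\ \|y-x_t\|\le D,\ \ n^\top(y-x_t)>D-r_t\}.$$

The triangle inscribed in this cap has height $r_t$ and base $2\sqrt{2Dr_t-r_t^2}\ge2\sqrt{Dr_t}$, because $r_t\le D$. Thus $\mathrm{vol}(A_t)\ge\sqrt D\,r_t^{3/2}$, and (4) gives $\sum_tr_t^{3/2}\le3\pi D^{3/2}$. By Hölder's inequality, $M_T\le(3\pi)^{2/3}D\,T^{1/3}$. The claim now follows from (2). $\square$
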